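\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Estimator-Based $H_\infty$ Control of Linear Multi-Delay Systems: Separation Costs a Factor $2/\sqrt3$ for Bounded Persistent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much $H_\infty$ performance is lost when the estimator of a linear multi-delay system is designed without knowledge of the regulated output. For each detectable plant we construct one nonlinear estimator. For every stabilizing set of actuators and every regular regulated output without disturbance feedthrough, the certainty-equivalent linear-quadratic law driven by this estimator has gain at most $2/\sqrt3$ times the optimal $H_\infty$ norm. Here gain means $L_2$-gain up to an additive bias on amplitude-bounded disturbances, which bounds the RMS gain. The constant depends on no dimension and no delay, and no estimator gives a smaller universal constant for this law. With no bias and no amplitude bound, the worst-case factor is $\frac1\pi\ln k+O(\ln\ln k)$, where $k$ is the smaller of the numbers of actuators and sensors, and it is at most $3$ for $k=1$. With a linear estimator the factor is unbounded, even for a first-order plant with one delayed measurement.
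\end{abstract}

\section{Introduction}
Delay makes the state of a control system infinite-dimensional, and this state is seldom measured. Convex methods are available for the two halves of the resulting design problem: $H_\infty$ feedback of the state and its history \cite{Peet,SDP}, and $H_\infty$ estimation of both \cite{WSPH}. Wu, Peet and Hua \cite{WPH} connected a state feedback of gain $\gamma_1$ to a separately designed estimator of gain $\gamma_2$. They gave the closed-loop bound $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$, where the scalar $r$ must satisfy a coupling inequality. This bound makes no comparison with the optimal output-feedback gain $\gamma^*$, although their examples suggest that little is lost. Recent work on static output feedback \cite{BTP} likewise gives sufficient conditions only.

How much must a separated design lose? In linear-quadratic (LQ) Gaussian control it loses nothing: one Kalman filter serves every cost \cite{Wonham}. In $H_\infty$ control the optimal filter depends on the output being estimated \cite{NK}, and the optimal controller couples the two designs \cite{DGKF,vK}. The $H_\infty$ bounds for least-squares filters in \cite{HK} concern particular prediction and filtering errors. Online controllers \cite{FS,SSH} approach the best linear policy in a given class, but they are trained on the cost. We know of no published bound on the loss incurred by one estimator which must serve every regulated output of a delay system.

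In this paper we answer the question for plants of the form
\begin{align}
\dot x(t)&=\sum_{i=0}^K A_ix(t-\tau_i)+B_1w(t)+B_2u(t),\notag\\
y(t)&=\sum_{i=0}^K C_{2i}x(t-\tau_i)+D_2w(t),\qquad
z(t)=\sum_{i=0}^K C_{1i}x(t-\tau_i)+D_1u(t),\label{plant}
\end{align}
with zero initial history and known delays $\tau_i\ge0$. Here $x(t)\in\R^n$, $w(t)\in\R^r$, $u(t)\in\R^m$ and $y(t)\in\R^q$. The estimator reads $y$ and $B_2u$. Its design may not use $B_2$, $D_1$, the $C_{1i}$, or the delays which appear only in $z$. The controller is the LQ-optimal law with all unknown signals replaced by their current estimates. The benchmark $\gamma^*$ is the infimum of the closed-loop $H_\infty$ norm over all stabilizing linear time-invariant (LTI) controllers.

Our estimators are nonlinear, so two notions of gain must be distinguished. The \emph{$L_2$-gain} is the least $\gamma$ with $\norm z\le\gamma\norm w$ for all $w\in L_2$. The \emph{persistent gain} is the infimum of those $\gamma$ such that for every $\rho>0$ there is a bias $\beta$ with
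\begin{equation}
\norm z\le\gamma\norm w+\beta\qquad\text{for all $w\in L_2$ with $|w(t)|\le\rho$.}\label{pgain}
\end{equation}
By causality, \eqref{pgain} holds on every interval $[0,t]$, so the persistent gain bounds the RMS gain on bounded signals. For a stable LTI system both gains equal the $H_\infty$ norm.

We assume detectability, stabilizability and a regular control channel (Assumptions 1 and 2). Sensor noise may be present or absent. Theorems~\ref{main} and~\ref{lower} show the following for the certainty-equivalent law.
\begin{enumerate}
\item One estimator gives persistent gain at most $\frac2{\sqrt3}\gamma^*\approx1.155\,\gamma^*$ for all actuators and regulated outputs, and the constant is sharp. It improves to $1$ if the transfer matrix from $w$ to $y$ has full column normal rank.
\item For the $L_2$-gain, the best factor valid for all plants with $\min(m,q)\le k$ is $\frac1\pi\ln k+O(\ln\ln k)$. It is at most $3$ when $k=1$. The estimator of item 1 can be chosen to attain the order $\ln 2k$ as well.
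\item In general no linear estimator achieves a finite factor, in either sense.
\end{enumerate}

Several ideas in the proofs come from elsewhere. Learning a predictor from an individual signal is the subject of universal prediction \cite{SF}, and our learning step uses the energy identity of the LMS algorithm \cite{HSK}. Theorem~\ref{safe} is an online form of Pietsch's domination and extension argument \cite{Pietsch}. Lemma~\ref{env} is modelled on the pathwise proof of Doob's inequality \cite{ABPST}. See \cite{FRS,KMPS} for other passages from martingale inequalities to online algorithms, and \cite{JX} for matrix Doob inequalities. The constants $2/\sqrt3$ and $\frac1\pi\ln k$ are familiar from triangular truncation of $2\times2$ and $k\times k$ matrices \cite{ACN}. Example 3 adapts Rudin's averaging argument \cite{Rudin}.

\subsection{Notation}
Signals are real, and signals on $[0,\infty)$ are extended by zero. We write $\norm\cdot$ and $\norm\cdot_I$ for the norms of $L_2(\R)$ and $L_2(I)$, and $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. $\mcl L_\infty$ is the space of essentially bounded matrix functions on the imaginary axis with $G(-i\omega)=\overline{G(i\omega)}$. Each is identified with a possibly noncausal filter, whose operator norm is $\norm G_\infty$. The causal filters form $H_\infty$. The continuous functions which vanish at infinity form $\mcl C_0$. We set $\ell_j(s)=j/(s+j)$. A \emph{delay operator} is convolution with a finite matrix measure of compact support in $[0,\infty)$. The delay operators in \eqref{plant} are denoted $A,C_1,C_2$, and $\Delta(s)=sI-A(s)$.

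\section{Previous Work on Factorization, Estimation and State Feedback}
In this section we collect the linear theory that is needed. We use the fact \cite{HVL} that if $G$ is a delay operator and $\det(sI-G(s))\ne0$ for $\operatorname{Re}s\ge0$, then $(sI-G)^{-1}$ has an exponentially decaying impulse response.

\subsection{Inner-outer factorization}
\begin{thm}[{\cite[Ch.~V]{NF}}]\label{io}
Every $G\in H_\infty$ factors as $G=\Theta O$, where $\Theta,O\in H_\infty$, $\Theta^*\Theta=I$, and $OH_2$ is dense in $H_2$. The factor $O$ has full row rank almost everywhere. If $G^*G\succeq\epsilon I$ for some $\epsilon>0$, then $O$ is square and $O^{-1}\in H_\infty$.
\end{thm}

\begin{lem}\label{cont}
If $G$ is bounded and analytic for $\operatorname{Re}s>-\alpha$, where $\alpha>0$, then $\Theta$ is continuous on the imaginary axis.
\end{lem}
\begin{proof}
Write $G^\sim(s)=G(-s)^T$. On the axis $G^\sim\Theta=O^\sim$. The left side is bounded and analytic for $0<\operatorname{Re}s<\alpha$, and the right side for $\operatorname{Re}s<0$. By Morera's theorem, $O$ continues analytically across the axis. Hence $\Theta=GO^\sim(OO^\sim)^{-1}$ is meromorphic near the axis. It is bounded on the axis, so it has no pole there.
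\end{proof}

\subsection{Linear estimator design}
\textbf{Assumption 1.} There is a delay operator $L$ such that $\det(\Delta-LC_2)\ne0$ for $\operatorname{Re}s\ge0$.

Consider the observer
\begin{equation}
\dot\xi=A\xi+B_2u-L\eta,\qquad \eta=y-C_2\xi,\label{obs}
\end{equation}
with zero initial history. Whatever the input $u$, we have $x-\xi=Ew$ and $\eta=Nw$, where
\[
E=(\Delta-LC_2)^{-1}(B_1+LD_2),\qquad N=C_2E+D_2 .
\]
Theorem~\ref{io} and Lemma~\ref{cont}, applied to $N^T$, give $N=N_oU$. Here $U\in H_\infty$ is continuous on the axis, has at most $q$ rows, and satisfies $UU^*=I$. We call $\nu=Uw$ the \emph{innovation}. Clearly $\norm\nu\le\norm w$.

The innovation is a causal function of $\eta$. Indeed, suppose $\eta=N_o\nu$ vanishes on $[0,t]$. The rows $fN_o$ with $f\in H_2$ are dense among the rows in $H_2$. So the convolution of $\nu$ with every causal $L_2$ kernel vanishes at $t$, and $\nu=0$ on $[0,t]$.

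Finally, $N=(I+C_2(\Delta-LC_2)^{-1}L)(C_2\Delta^{-1}B_1+D_2)$. Thus $U$ is square when $C_2\Delta^{-1}B_1+D_2$ has full column normal rank.

\subsection{Full-information controller design}
\textbf{Assumption 2.} There is a delay operator $F$ such that $\Delta_F=\Delta-B_2F$ is nonsingular for $\operatorname{Re}s\ge0$, and $T_2^*T_2\succeq\epsilon I$ on the axis for some $\epsilon>0$, where
\[
T_1=(C_1+D_1F)\Delta_F^{-1}B_1,\qquad T_2=(C_1+D_1F)\Delta_F^{-1}B_2+D_1 .
\]

We have $z=T_1w+T_2(u-Fx)$. Factor $T_2=VW$, with $V$ continuous, $V^*V=I$ and $W,W^{-1}\in H_\infty$. Then
\[
\norm z^2=\norm{W(u-Fx)+V^*T_1w}^2+\norm{(I-VV^*)T_1w}^2 .
\]
A controller which knew the state and the entire disturbance would therefore minimize $\norm z$ by the LQ law
\begin{equation}
Wu=WFx-V^*T_1w\qquad(t\ge0).\label{lq}
\end{equation}
This law does not involve the sensors.

An LTI controller is \emph{stabilizing} if the loop is well posed and the maps to $(x,u)$ from signals added to the state and measurement equations lie in $H_\infty$. Put $T_0=T_1-T_2FE$, so that
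\begin{equation}
z=T_0w+T_2(u-F\xi).\label{zxi}
\end{equation}
We need the following form of the Youla parameterization.

\begin{lem}\label{youla}
For every $\gamma>\gamma^*$ there is $Q\in H_\infty$ such that $T=T_0+T_2QN$ lies in $\mcl C_0$ and $\norm T_\infty<\gamma$.
\end{lem}
\begin{proof}
Take a stabilizing controller of gain less than $\gamma$. By \eqref{obs}, $(\xi,u)$ is the closed-loop response to the added signals $-L\eta$ and $\eta$. Hence $u-F\xi=Q_0\eta$ with $Q_0\in H_\infty$, and $\norm{T_0+T_2Q_0N}_\infty<\gamma$.

The functions $T_0,T_2,N$ are bounded and uniformly continuous on the closed right half-plane. So for small $\epsilon>0$, the continuous function $T'=T_0+T_2Q_0(\cdot+\epsilon)N$ still has norm less than $\gamma$. Take $Q=\ell_jQ_0(\cdot+\epsilon)$. Then $T=\ell_jT'+(1-\ell_j)T_0\in\mcl C_0$. The last term tends to zero uniformly as $j\to\infty$, because $T_0\in\mcl C_0$.
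\end{proof}

\section{Main Results}
We first solve an abstract forecasting problem, in Theorems~\ref{safe} and~\ref{learn}. Theorem~\ref{main} then applies the solution to multi-delay systems. In the first two subsections $q$ denotes the dimension of $\nu$.

\subsection{A forecaster with bounded gain}
A \emph{forecaster} $\mcl F$ assigns to each $\nu\in L_2([0,\infty);\R^q)$ a linear map $\mcl F[\nu]:\mcl L_\infty^{1\times q}\to L_2[0,\infty)$ with two properties.
\begin{itemize}
\item \emph{Causality.} If $\nu=\nu'$ on $[0,t]$, then $\mcl F[\nu]\phi=\mcl F[\nu']\phi$ on $[0,t]$ for all $\phi$.
\item \emph{Exactness.} $\mcl F[\nu]h=h\nu$ for all $h\in H_\infty^{1\times q}$.
\end{itemize}
We regard $\mcl F[\nu]\phi$ as a causal estimate of $\phi\nu$. It is linear in $\phi$ but need not be linear in $\nu$. Matrices $\phi$ are treated row by row. Fix $k\ge1$, and call $\phi\in\mcl L_\infty^{m\times q}$ \emph{admissible} if $\min(m,q)\le k$.

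The first step builds an increasing spectral envelope from the data. Through the Fourier transform, identify $L_2(\R;\R^q)$ with the real Hilbert space $L_2((0,\infty),d\omega/\pi;\C^q)$. Integrals without limits refer to this measure. Let $\tr_kS$ be the sum of the $k$ largest eigenvalues of $S$, or its trace if $k\ge q$.

\begin{lem}\label{env}
There are constants $c_k$, independent of $q$, with $c_1=2$ and $c_k=\frac1\pi\ln k+O(\ln\ln k)$, for which the following holds. Let $\mcl W_1\supset\mcl W_2\supset\cdots$ be nonempty closed convex subsets of $L_2$. Using only $\mcl W_1,\dots,\mcl W_i$, one can select $v_i\in\mcl W_i$ and an integrable Hermitian matrix function $S_i$ such that, with $S_0=0$,
\[
S_i\succeq S_{i-1},\qquad S_i\succeq v_iv_i^*,\qquad \int\tr_kS_i\le c_k^2\norm\nu^2\quad\text{for all }\nu\in\mcl W_i .
\]
\end{lem}
\begin{proof}
The case $k\ge2$ is in the Appendix. For $k=1$ we take $S_i=b_i^2I$ with $b_0=0$, and maintain
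\begin{equation}
\int(2b_i|\nu|-b_i^2)\ge0\qquad\text{for all }\nu\in\mcl W_i .\label{inv}
\end{equation}
This gives $\norm{b_i}\le2\norm\nu$ by the Cauchy--Schwarz inequality.

Let $g(a)=2b_{i-1}a+(a-b_{i-1})_+^2$ for $a\ge0$. This function is increasing and convex, with $g(a)\ge a^2$ and $g'(a)=2\max(a,b_{i-1})$. Let $v_i$ minimize the continuous, convex and coercive functional $\int g(|v|)$ over $\mcl W_i$, and set $b_i=\max(b_{i-1},|v_i|)$. For $\nu\in\mcl W_i$ and $0<t<1$,
\[
\int g(|v_i|)\le\int g(|(1-t)v_i+t\nu|)\le\int g\big((1-t)|v_i|+t|\nu|\big).
\]
Differentiating at $t=0$ gives $\int b_i|\nu|\ge\int b_i|v_i|$. Also $2b_i|v_i|-b_i^2\ge2b_{i-1}|v_i|-b_{i-1}^2$ pointwise. Since $v_i$ belongs to the previous set, \eqref{inv} follows by induction.
\end{proof}

\begin{thm}\label{safe}
There is a forecaster $\mcl S$, depending only on $q$ and $k$, such that $\norm{\mcl S[\nu]\phi}\le c_k\norm\phi_\infty\norm\nu$ for all $\nu$ and all admissible $\phi$.
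\end{thm}
\begin{proof}
Fix a period $\delta>0$ and let $I_i=[(i-1)\delta,i\delta)$. Apply Lemma~\ref{env} to the sets $\mcl W_i$ of signals which equal $\nu$ on $(-\infty,i\delta]$. For a row $\phi$, put $\mcl Q_i(\phi)=\int\phi S_i\phi^*$. We construct linear maps $\mcl E_i:\mcl L_\infty^{1\times q}\to L_2(I_i)$ such that
\begin{equation}
\mcl E_ih=(h\nu)|_{I_i}\quad(h\in H_\infty),\qquad \sum_{l\le i}\norm{\mcl E_l\phi}^2\le\mcl Q_i(\phi)\quad(\phi\in\mcl L_\infty).\label{ext}
\end{equation}
Suppose $\mcl E_1,\dots,\mcl E_{i-1}$ are given. Since $S_i\succeq S_{i-1}$, the quadratic form $\mcl P(\phi)=\mcl Q_i(\phi)-\sum_{l<i}\norm{\mcl E_l\phi}^2$ is nonnegative. For $h\in H_\infty$ we have $h\nu=hv_i$ on $[0,i\delta]$. Therefore
\[
\norm{h\nu}^2_{[0,i\delta]}\le\norm{hv_i}^2\le\mcl Q_i(h),\qquad\text{that is,}\qquad \norm{h\nu}_{I_i}^2\le\mcl P(h).
\]
Thus $h\mapsto(h\nu)|_{I_i}$ extends to a contraction on the closure of $H_\infty$ in the Hilbert space generated by $\mcl P$. Let $\mcl E_i$ be this contraction composed with the orthogonal projection onto that closure. Then \eqref{ext} holds.

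Let $\mcl S^\delta[\nu]\phi$ equal $\mcl E_i\phi$ on $I_i$. An admissible $\phi$ has rank at most $k$ at each frequency, so $\tr(\phi S_i\phi^*)\le\norm\phi_\infty^2\tr_kS_i$. Summing \eqref{ext} over rows gives the required bound for $\mcl S^\delta$.

Finally, fix a free ultrafilter on the positive integers, and let $\mcl S[\nu]\phi$ be the weak limit of $\mcl S^{1/j}[\nu]\phi$ along it. Linearity, exactness and the bound pass to the limit. If $\nu=\nu'$ on $[0,t]$, the outputs of $\mcl S^\delta$ agree on $[0,t-\delta]$. Hence $\mcl S$ is causal.
\end{proof}

\subsection{A forecaster which learns}
If $f$ is an orthogonal projection of $\phi\nu$, then $\norm{\phi\nu-2f}=\norm{\phi\nu}$. We now construct a forecaster which satisfies the corresponding inequality, up to a small error, on each individual bounded disturbance.

\begin{thm}\label{learn}
Let $U\in H_\infty^{q\times r}$ be continuous on the axis, with $UU^*=I$. There is a forecaster $\mcl A$, depending only on $U$ and $k$, such that the following hold for every admissible $\phi$.
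\begin{enumerate}
\item[(a)] $\norm{\mcl A[\nu]\phi}\le(5c_k+3)\norm\phi_\infty\norm\nu$ for all $\nu$.
\item[(b)] If $\phi\in\mcl C_0$, then for all $\epsilon,\rho>0$ there is $\beta$ such that
\begin{equation}
\norm{\phi\nu-2\mcl A[\nu]\phi}\le\norm{\phi\nu}+\epsilon\norm w+\beta\label{refl}
\end{equation}
whenever $\nu=Uw$, $w\in L_2[0,\infty)$ and $|w(t)|\le\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $c=c_k$ and $\delta_j=2^{-j}$ for $j\ge1$.

\emph{Step 1: smoothing the filter.} Let $\phi^{(j)}$ be the convolution of $\phi$, in frequency, with the Fej\'er kernel $(1-\cos j\omega)/(\pi j\omega^2)$. Put $\psi_j=\ell_j\phi^{(j)}$. Then $\norm{\psi_j}_\infty\le\norm\phi_\infty$, and $\psi_j\in H_\infty$ if $\phi\in H_\infty$. If $\phi\in\mcl C_0$, then $\ell_j\psi_j\to\phi$ uniformly.

The impulse response of $\phi^{(j)}$ is supported in $[-j,j]$. So the impulse response $\kappa$ of $\psi_j$ vanishes for $s<-j$ and is a constant matrix times $e^{-js}$ for $s>j$. By Plancherel's theorem, $\norm\kappa^2\le\frac12qj\norm\phi_\infty^2$. Hence $\theta_0(s)=e^{s/2}\kappa(s)$, $s\ge0$, satisfies
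\begin{equation}
|\theta_0|^2:=\int_0^\infty e^s|\kappa(s)|^2ds\le2e^j\norm\kappa^2\le qje^j\norm\phi_\infty^2 .\label{th0}
\end{equation}

\emph{Step 2: clipping the signal.} Since $\ell_jU\in\mcl C_0$, there is a real kernel $g_j\in L_1(\R)$ whose Fourier transform is uniformly within $\delta_j$ of $\ell_jU$. Set $\rho_j=1+j\norm{g_j}_{L_1}$. Let $\bar\nu_j(t)$ be the point nearest to $(\ell_j\nu)(t)$ in the ball of radius $\rho_j$ about the origin, and let $d_j=\ell_j\nu-\bar\nu_j$. Both $\bar\nu_j$ and $d_j$ are causal functions of $\nu$ with norm at most $\norm\nu$, and
\begin{equation}
\phi\nu=(\phi-\ell_j\psi_j)\nu+\psi_jd_j+\psi_j\bar\nu_j .\label{split}
\end{equation}
If $\nu=Uw$ and $|w(t)|\le j$, then $g_j*w$ stays in the ball. In that case
\begin{equation}
\norm{d_j}\le\norm{\ell_jUw-g_j*w}\le\delta_j\norm w .\label{clip}
\end{equation}

\emph{Step 3: the forecaster.} Put $\mu_j=\delta_j/(j\rho_j^2)$. Choose thresholds $R_j$ with
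\[
R_j^2\ge qje^j/(\mu_j\delta_j),\qquad R_{j+1}\ge R_j/\delta_j .
\]
Let $t_0=0$, and let $t_j$ be the first time at which $\norm\nu_{[0,t]}=R_j$, or $\infty$ if there is none. Let $I_j=[t_j,t_{j+1})$, and let $J$ be the last index with $t_J<\infty$.

For $1\le j\le J$, define the regressor $X(t)\in L_2[0,\infty)$ by $X(t)(s)=e^{-s/2}\bar\nu_j(t-s)$, so that $|X(t)|\le\rho_j$. Write $\theta X=\int_0^\infty\theta(s)X(s)ds$. On $I_j$ run the delayed gradient rule
\begin{equation}
f(t)=\theta(t)X(t),\qquad \tilde f=\psi_j\bar\nu_j-f,\qquad
\theta(t)=\theta_0+\mu_j\int_{t_j}^{\max(t_j,\,t-j)}\tilde f(t')X(t')^Tdt' .\label{lms}
\end{equation}
This is solved by the method of steps. It is causal because $\psi_j$ looks ahead by at most $j$. It is linear in $\phi$ and acts row by row. Define $\mcl A[\nu]\phi=\mcl S[\nu]\phi$ on $I_0$, and
\begin{equation}
\mcl A[\nu]\phi=\mcl S[\nu](\phi-\ell_j\psi_j)+\mcl S[d_j]\psi_j+f\qquad\text{on }I_j,\ j\ge1.\label{defA}
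\end{equation}
If $\phi\in H_\infty$, then $\theta_0X=\psi_j\bar\nu_j$ and so $\tilde f=0$. By \eqref{split}, $\mcl A$ is exact. Thus it is a forecaster.

\emph{Step 4: an energy inequality.} Let $\vartheta(t)=\theta_0+\mu_j\int_{t_j}^t\tilde fX^Tdt'$. Then
\[
\frac d{dt}|\vartheta|^2=2\mu_j\tilde f^T\vartheta X,\qquad
|(\vartheta-\theta)X|(t)\le\mu_j\rho_j^2\int_{\max(t_j,\,t-j)}^t|\tilde f(t')|dt' .
\]
Integrate over $I=[t_j,t]\subset I_j$. Young's convolution inequality, \eqref{th0} and $R_j\le\norm\nu$ give
\begin{equation}
-\ip{\tilde f}{f}_I\le\frac{|\theta_0|^2}{2\mu_j}+\delta_j\norm{\tilde f}_I^2
\le\tfrac12\delta_j\norm\phi_\infty^2\norm\nu^2+\delta_j\norm{\tilde f}_I^2 .\label{energy}
\end{equation}
Expanding $\norm{\psi_j\bar\nu_j}_I^2=\norm{\tilde f+f}_I^2$, we get
\[
\norm f_I^2+(1-2\delta_j)\norm{\tilde f}_I^2\le(1+\delta_j)\norm\phi_\infty^2\norm\nu^2 .
\]
Hence $\norm f_{I_j}\le\sqrt2\norm\phi_\infty\norm\nu$, and then $\norm{\tilde f}_{I_j}\le3\norm\phi_\infty\norm\nu$. A second use of \eqref{energy} yields
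\begin{equation}
\norm{\psi_j\bar\nu_j-2f}_{I_j}^2=\norm{\psi_j\bar\nu_j}_{I_j}^2-4\ip{\tilde f}f_{I_j}
\le\norm{\psi_j\bar\nu_j}_{I_j}^2+38\delta_j\norm\phi_\infty^2\norm\nu^2 .\label{refl0}
\end{equation}

\emph{Step 5: proof of (a).} The output on $I_j$ does not change if $\nu$ is cut off at $t_{j+1}$. So Theorem~\ref{safe} and Step 4 give
\[
\norm{\mcl A[\nu]\phi}_{I_j}\le(3c+\sqrt2)\norm\phi_\infty\norm\nu_{[0,t_{j+1})} .
\]
Since $R_{j+1}\ge2R_j$, we have $\sum_{j=0}^J\norm\nu^2_{[0,t_{j+1})}\le\frac73\norm\nu^2$. Finally, $\sqrt{7/3}\,(3c+\sqrt2)\le5c+3$.

\emph{Step 6: proof of (b).} Put $\epsilon_j=\norm{\phi-\ell_j\psi_j}_\infty+\delta_j\norm\phi_\infty$, which tends to zero. Suppose $J-1\ge\max(1,\rho)$, and let $j\in\{J-1,J\}$. By \eqref{split}, \eqref{clip} and \eqref{defA},
\begin{equation}
\norm{\phi\nu-\psi_j\bar\nu_j}\le\epsilon_j\norm w,\qquad \norm{\mcl A[\nu]\phi-f}_{I_j}\le c\,\epsilon_j\norm w .\label{small}
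\end{equation}
Together with \eqref{refl0}, this gives
\[
\norm{\phi\nu-2\mcl A[\nu]\phi}_{I_j}\le\norm{\phi\nu}_{I_j}+\big((2+2c)\epsilon_j+\sqrt{38\delta_j}\,\norm\phi_\infty\big)\norm w .
\]
On the remaining interval $(-\infty,t_{J-1})$, part (a) and causality bound the norm of $\mcl A[\nu]\phi$ by
\[
(5c+3)\norm\phi_\infty R_{J-1}\le(5c+3)\delta_{J-1}\norm\phi_\infty\norm w .
\]
Combine the three intervals by Minkowski's inequality. It follows that \eqref{refl} holds with $\beta=0$ whenever $J\ge J_0$, where $J_0$ does not depend on $w$. If $J<J_0$, then $\norm\nu\le R_{J_0}$, and (a) gives \eqref{refl} with $\beta=2(5c+3)\norm\phi_\infty R_{J_0}$.
\end{proof}

\subsection{Theorems \ref{safe} and \ref{learn} applied to multi-delay systems}
The estimator consists of the observer \eqref{obs}, the innovation $\nu$ and a forecaster $\mcl F$. For $G\in\mcl L_\infty$ and $C\in H_\infty$, it supplies the causal estimates
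\begin{equation}
\widehat{Gw}=\mcl F[\nu](GU^*),\qquad \widehat{Cx}=C\xi+\mcl F[\nu](CEU^*).\label{est}
\end{equation}
Taking $C$ to be a pure delay gives an estimate $\hat x(t,-\tau)$ of $x(t-\tau)$. By linearity, the estimate of $\sum_iC_ix(t-\tau_i)$ is $\sum_iC_i\hat x(t,-\tau_i)$. So, as in \cite{WPH}, the estimator keeps one estimate of the history and revises it as data arrive. It also forecasts the disturbance. The controller is the certainty-equivalent form of \eqref{lq}:
\begin{equation}
Wu=\widehat{WFx}-\widehat{V^*T_1w}.\label{ce}
\end{equation}

\begin{thm}\label{main}
Suppose Assumption 1 holds, and fix $k\ge1$. The estimators \eqref{est} with $\mcl F=\mcl A$ and $\mcl F=\mcl S$ are constructed from $A,B_1,C_2,D_2$ and $k$ alone. Let $B_2,C_1,D_1$ be any data which satisfy Assumption 2 and $\min(m,q)\le k$. Then the loop \eqref{plant}, \eqref{ce} is well posed and has finite $L_2$-gain from $w$ to $(x,u)$. The map from $w$ to $z$ satisfies the following bounds.
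\begin{enumerate}
\item[(a)] With $\mcl F=\mcl A$, the persistent gain is at most $\frac2{\sqrt3}\gamma^*$ and the $L_2$-gain is at most $(5c_k+4)\gamma^*$. If $C_2\Delta^{-1}B_1+D_2$ has full column normal rank, the persistent gain is at most $\gamma^*$.
\item[(b)] With $\mcl F=\mcl S$, the $L_2$-gain is at most $(1+c_k)\gamma^*$.
\end{enumerate}
For every delay operator $C_3$ with $m$ rows and $\min(m,q)\le k$, the same bounds hold for the estimation error $C_3x-\widehat{C_3x}$, with $\inf_{Q\in H_\infty}\norm{C_3E-QN}_\infty$ in place of $\gamma^*$.
\end{thm}
The choice $k=q$ covers every number of actuators.

\begin{proof}
By linearity, \eqref{ce} reads
\begin{equation}
u=F\xi-W^{-1}\mcl F[\nu](V^*T_0U^*).\label{law}
\end{equation}
The last term is a causal function of $\nu=Uw$, which does not depend on $u$. The loop is therefore a linear retarded equation with a given forcing term, and it has a unique solution. The norm of $u-Fx=u-F\xi-FEw$ is at most a constant times $\norm w$. Since $F$ is stabilizing, the same holds for $x$ and $u$.

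Let $\gamma>\gamma^*$, take $Q$ and $T$ from Lemma~\ref{youla}, and set
\[
\phi=V^*TU^*=V^*T_0U^*+WQN_o .
\]
Then $\phi$ is admissible, $\phi\in\mcl C_0$ and $\norm\phi_\infty<\gamma$. Exactness gives $\mcl F[\nu](WQN_o)=WQNw$. Hence \eqref{zxi} and \eqref{law} imply
\begin{equation}
z=Tw-V\mcl F[\nu]\phi .\label{key}
\end{equation}
Note that $Q$ is used only in the analysis. Both $L_2$-gain bounds follow from \eqref{key}, Theorem~\ref{safe} and Theorem~\ref{learn}(a), on letting $\gamma\downarrow\gamma^*$.

Now let $\mcl F=\mcl A$ and $|w(t)|\le\rho$. The filter $\Pi=U^*U$ is an orthogonal projection, with $\norm{\Pi w}=\norm\nu$ and $V^*T\Pi w=\phi\nu$. Write \eqref{key} as
\[
z=T\big(I-\tfrac12\Pi\big)w+\tfrac12\big(T\Pi w-2V\mcl A[\nu]\phi\big).
\]
Since $V^*V=I$,
\[
\norm{T\Pi w-2V\mcl A[\nu]\phi}^2=\norm{(I-VV^*)T\Pi w}^2+\norm{\phi\nu-2\mcl A[\nu]\phi}^2 .
\]
By \eqref{refl}, the square root of the right side is at most $\norm{T\Pi w}+\epsilon\norm w+\beta$. Therefore
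\[
\norm z\le\gamma\Big(\sqrt{\norm w^2-\tfrac34\norm\nu^2}+\tfrac12\norm\nu\Big)+\frac{\epsilon\norm w+\beta}2 .
\]
By the Cauchy--Schwarz inequality, the bracket is at most $\sqrt{1+\frac13}\,\norm w$. If $U$ is square, then $\norm\nu=\norm w$ and the bracket equals $\norm w$. As $\gamma>\gamma^*$ and $\epsilon>0$ are arbitrary, (a) follows.

For the estimation error, repeat the argument, including the smoothing step of Lemma~\ref{youla}, with $T_0=C_3E$, $T_2=V=-I$ and $W=I$.
\end{proof}

\textbf{An explicit version.} The forecaster $\mcl S$ was obtained as a weak limit, but the persistent-gain bounds do not need it. Delete all terms containing $\mcl S$ from $\mcl A$, leaving only the rule \eqref{lms}. Fix $\phi\in\mcl C_0$ and an amplitude bound. By \eqref{small} and the estimates of Steps 5 and 6, the deleted part has norm at most $\epsilon\norm w+\beta$, for any $\epsilon>0$ and a suitable $\beta$. The filter $V^*T_0U^*$ in \eqref{law} lies in $\mcl C_0$, so the persistent gain is unchanged.

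\textbf{Singular control weights.} Suppose the plant is stabilizable but $T_2$ is not bounded below, as happens in \cite{WPH}, where $u$ is not penalized. Appending $\epsilon(x,u)$ to $z$ restores Assumption 2 and leaves the estimator unchanged. The optimal gain of the new problem tends to $\gamma^*$ as $\epsilon\to0$.

\section{Examples and Lower Bounds}
The three examples below use the plant
\begin{equation}
\dot x(t)=-x(t)+w(t),\qquad y(t)=Cx(t-1),\qquad z(t)=\sum_iC_{1i}x(t-\tau_i)-u(t),\label{ex}
\end{equation}
with $\tau_i\in[0,2]$. Assumptions 1 and 2 hold with $L=0$ and $F=0$. The state feedback $u=C_1x$ gives $z=0$, and \eqref{ce} becomes
\begin{equation}
u(t)=\sum_iC_{1i}\hat x(t,-\tau_i).\label{exlaw}
\end{equation}
This is an optimal state feedback applied to an estimated history, the architecture of \cite{WPH}. Here an \emph{estimator} is any family of causal maps from $y$ to locally square-integrable signals $\hat x(\cdot,-\tau)$, $\tau\in[0,2]$. It may be nonlinear and time-varying.

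\begin{thm}\label{lower}
Consider \eqref{ex} and \eqref{exlaw} with a fixed estimator, and let $\kappa\ge0$.
\begin{enumerate}
\item[(a)] Let $n=m=2$ and $C=[1\ \ 0]$. If the persistent gain is at most $\kappa\gamma^*$ for every $C_1$, then $\kappa\ge2/\sqrt3$.
\item[(b)] Let $n=m=k$ and $C=I$. If the $L_2$-gain is at most $\kappa\gamma^*$ for every $C_1$, then $\kappa\ge(\ln k-1)/\pi$.
\item[(c)] Let $n=m=1$ and $C=1$. If the estimator is linear, there is no finite $\kappa$ such that the persistent gain is at most $\kappa\gamma^*$ for every $C_1$.
\end{enumerate}
\end{thm}

Examples 1--3 prove the three parts. For small $\epsilon>0$, define
\[
(\Lambda w)(t)=\frac{x(t)-e^{-\epsilon}x(t-\epsilon)}\epsilon=\frac1\epsilon\int_0^\epsilon e^{-s}w(t-s)\,ds .
\]
Then $\norm\Lambda_\infty\le1$. Delayed values of $\Lambda w$ may appear in $C_1x$. For $\tau\ge1$, the signal $C(\Lambda w)(t-\tau)$ is a combination of two past values of $y$. Given $\delta>0$, let $\chi_j$ be the indicator of $[j\delta,(j+1)\delta)$. The number $\lambda=\ip{\Lambda\chi_0}{\chi_0}/\delta$ tends to $1$ as $\epsilon\to0$. Throughout, the $\sigma_j$ are independent uniform random signs.

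\subsection{Example 1: the constant $2/\sqrt3$}
Let $a=1/\sqrt3$, $b=\sqrt{2/3}$ and $\delta=1$. Consider the two outputs
\[
(C_1^\pm x)(t)=\begin{bmatrix}\pm b\,\Lambda w_2(t-1)\\ b\,\Lambda w_1(t)\pm a\,\Lambda w_2(t)\end{bmatrix}.
\]
The controller $u=(a\Lambda w_1(t-1),0)$ gives the transfer matrix
$\Lambda\diag(e^{-s},1)\left[\begin{smallmatrix}-a&\pm b\\ b&\pm a\end{smallmatrix}\right]$.
The last factor is orthogonal, so $\gamma^*\le1$ for both outputs.

Let $\sigma=\sum_{0\le j<B}\sigma_j\chi_j$. Apply $w^\pm=(a\sigma,\pm b\sigma)$ to the system with output $C_1^\pm$. Then $|w^\pm(t)|\le1$ and $\norm{w^\pm}^2=B$. The two disturbances produce the same measurement and hence the same estimates. The estimates involving $w_2$ therefore cancel in the average:
\[
\tfrac12(z^++z^-)=\big(b^2\Lambda\sigma(\cdot-1),\ 2ab\,\Lambda\sigma-bf\big),
\]
where $f$ is the estimate of $\Lambda w_1$. On $[j,j+1)$ the signal $f$ does not depend on $\sigma_j$, so $\mathbb E\ip f\sigma=0$. The test signal $\zeta=(a\sigma(\cdot-1),b\sigma)$ has $\norm\zeta^2=B$, and
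\[
\mathbb E\big\langle\tfrac12(z^++z^-),\zeta\big\rangle=3ab^2\lambda B=\tfrac2{\sqrt3}\lambda B .
\]
So for each $B$, one of the two outputs has a realization with $\norm z\ge\frac2{\sqrt3}\lambda\norm w$. Letting $B\to\infty$ removes any bias, and letting $\epsilon\to0$ proves (a).

\subsection{Example 2: the constant $\frac1\pi\ln k$}
Let $\delta=1/k$. For $l=1,\dots,k$, define
\[
(C_1x)_l(t)=\sum_{j>l}\frac{\sigma_j}{j-l}\,\Lambda w_j\big(t-1+(j-l)\delta\big).
\]
Take for $u_l$ the negative of the same sum over $j<l$, which uses only past values of $y$. Up to diagonal unitary factors, the resulting frequency response is $\Lambda$ times the matrix with zero diagonal and off-diagonal entries $1/(j-l)$. By Hilbert's inequality this matrix has norm at most $\pi$. Hence $\gamma^*\le\pi$ for every choice of signs.

Now use \eqref{exlaw}, with $w_j=\sigma_j\chi_j$ and the test signal $\zeta_l=\chi_l(\cdot-1)$. Then $\norm w=\norm\zeta=1$. Up to the end of the support of $\zeta_l$, the measurement depends only on $\sigma_1,\dots,\sigma_l$. Each term of $u_l$ is an estimate multiplied by some $\sigma_j$ with $j>l$. Thus $\mathbb E\ip u\zeta=0$, and
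\[
\mathbb E\ip z\zeta=\frac\lambda k\sum_{1\le l<j\le k}\frac1{j-l}=\lambda\Big(\sum_{i=1}^k\frac1i-1\Big)\ge\lambda(\ln k-1).
\]
This proves (b). The argument applies to every multiple of $w$. So the amplitude bound in \eqref{pgain} cannot be dropped from Theorem~\ref{main}(a).

\subsection{Example 3: failure of linear estimators}
Let $R\ge2$ be an integer, $\delta=1/R$, and $a_i=1/i-1/R$. For a $2R$-th root of unity $\alpha$, define
\[
(C_\alpha x)(t)=\sum_{i=1}^{R-1}a_i\alpha^{-i}\,\Lambda w(t-1+i\delta).
\]
The controller $u=\sum_ia_i\alpha^i\Lambda w(t-1-i\delta)$ has closed-loop gain at most $\sup_\theta|2\sum_ia_i\sin(i\theta)|$. The sum $2\sum_ia_i\sin(i\theta)$ is a Fej\'er mean of the sawtooth $\pi-\theta$ on $(0,2\pi)$, so it is bounded by $\pi$. Hence the real and imaginary parts of $C_\alpha$ each have $\gamma^*\le\pi$.

Suppose a linear estimator achieves the factor $\kappa$, and extend it to complex signals by linearity. Then for each $\gamma>2\pi\kappa$ there is $\beta$ such that $\norm z\le\gamma\norm w+\beta$ for each of the finitely many $C_\alpha$ and all complex $w\in L_2$ with $|w(t)|\le1$.

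Choose $\alpha$ uniformly and independently of the signs, and let
\[
w=\sum_{b=0}^{B-1}\sum_{j=0}^{R-1}\sigma_b\,\alpha^j\chi_{bR+j},\qquad \norm w^2=B .
\]
Expand $\ip z{w(\cdot-1)}$ by linearity. Consider the term with index $i$ from $C_\alpha$, indices $(b,j)$ from the disturbance and $(b',l)$ from the test signal. It carries the factor $\sigma_b\sigma_{b'}\alpha^{j-i-l}$. Since $|j-i-l|<2R$, only the terms with $b=b'$ and $j=l+i$ have nonzero mean.

In these terms $j>l$, so the pulse $\chi_{bR+j}$ reaches the sensor only after the test pulse $\chi_{bR+l}(\cdot-1)$ has ended. By causality the estimator contributes nothing to them. Hence
\[
\mathbb E\ip z{w(\cdot-1)}=\lambda B\sum_{i=1}^{R-1}\frac{(1-i/R)^2}i\ge\lambda B(\ln R-2).
\]
Letting $B\to\infty$ and then $\epsilon\to0$ gives $2\pi\kappa\ge\ln R-2$. Since $R$ is arbitrary, (c) follows.

\section{Conclusion}
For detectable and stabilizable multi-delay systems with a regular control channel and no disturbance feedthrough, one estimator can serve every regulated output. Under the certainty-equivalent LQ law, the worst-case price is exactly $2/\sqrt3$ in persistent gain, and asymptotically $\frac1\pi\ln\min(m,q)$ in $L_2$-gain. Neither depends on the order of the plant or on its delays. In general the estimator must be nonlinear.

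These results describe what is achievable, and they do not yet give a practical design. The bias depends on the plant, the regulated output, the amplitude bound and the margin allowed in the gain, and the value given by the proof is very large. The $L_2$-gain bounds use a forecaster obtained as a weak limit. With noise-free sensors, recovering the innovation may require differentiating $y$. Finally, the lower bounds concern the certainty-equivalent law, and we have not determined the best $L_2$-gain factor for $k=1$.

\section*{Appendix}
In this appendix we prove Lemma~\ref{env} for $k\ge2$. Set
\[
M=1+k\ln k,\qquad a=2\ln(2+\ln M),\qquad \alpha=\frac{\ln M+2a}{(\pi-4e^{-a/2})^2}.
\]
Note that $4e^{-a/2}<2$. For $v\in\C^q$ and $\Sigma\succeq0$, define
\[
\psi(v,\Sigma)=\alpha\,v^*\ln\!\Big(I+\frac{M\Sigma}{|v|^2}\Big)v+6\alpha|v|^2-\tr\Sigma,\qquad \Psi(v,\Sigma)=\int\psi(v,\Sigma),
\]
where the first term of $\psi$ is zero at $v=0$.

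\textbf{Properties of $\psi$.} The function $\psi$ is continuous. It is concave in $\Sigma$ because the logarithm is operator concave. For some constant $C$,
\begin{equation}
-\tr\Sigma\le\psi(v,\Sigma)\le\alpha|v|^2\Big(6+\ln\Big(1+\frac{M\tr\Sigma}{|v|^2}\Big)\Big)-\tr\Sigma\le C|v|^2-\tfrac12\tr\Sigma .\label{psib}
\end{equation}
Moreover, $\psi-\alpha|v|^2$ is convex in $v$. To see this, use real coordinates which diagonalize $\Sigma$. The logarithmic term becomes $\alpha\sum_lv_l^2g_l(p)$, where $p=|v|^2$ and $g_l(p)=\ln(1+M\lambda_l/p)$. Here $g_l\ge0$, $g_l''\ge0$ and $|g_l'|\le1/p$. For $v\ne0$, the second derivative of the sum in a unit direction $d$ is
\[
2\sum_ld_l^2g_l+8\ip vd\sum_lv_ld_lg_l'+\sum_lv_l^2\big(4\ip vd^2g_l''+2g_l'\big)\ge-10 .
\]
So adding $5|v|^2$ makes the sum convex along every line which avoids the origin, and by continuity along every line.

\textbf{The selection rule.} By Fatou's lemma $\Psi(\cdot,\Sigma)$ is lower semicontinuous, and it is strongly convex. Hence $\Phi_i(\Sigma)=\min_{v\in\mcl W_i}\Psi(v,\Sigma)$ has a unique minimizer. Let $\Sigma_0=0$. Let $\Sigma_i$ maximize the concave function $\Phi_i$ over integrable $\Sigma\succeq\Sigma_{i-1}$, and let $v_i$ be the minimizer for $\Sigma_i$.

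The maximum is attained. Indeed, a maximizing sequence is bounded in $L_1$ by \eqref{psib}. By Koml\'os' theorem \cite{Komlos}, an $L_1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit. These means are maximizing by concavity. Since $\psi\le C|v|^2$, the reverse Fatou lemma shows that the limit is a maximizer.

We have $\Phi_1(0)\ge0$, and $\Phi_i\ge\Phi_{i-1}$ because the sets are nested. By induction,
\begin{equation}
\Psi(\nu,\Sigma_i)\ge\Phi_i(\Sigma_i)\ge0\qquad\text{for all }\nu\in\mcl W_i .\label{pos}
\end{equation}

\textbf{The optimality condition.} Drop the index $i$. Let $D\succeq0$ be integrable, and let $v^t$ be the minimizer for $\Sigma+tD$, $0<t<1$. By concavity and maximality,
\[
(1-t)\Psi(v^t,\Sigma)+t\Psi(v^t,\Sigma+D)\le\Phi(\Sigma+tD)\le\Phi(\Sigma).
\]
Strong convexity gives $\Psi(v^t,\Sigma)\ge\Phi(\Sigma)+\alpha\norm{v^t-v}^2$. Therefore
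\[
(1-t)\alpha\norm{v^t-v}^2+t\Psi(v^t,\Sigma+D)\le t\Phi(\Sigma).
\]
By the lower bound in \eqref{psib}, $v^t\to v$ as $t\to0$. Lower semicontinuity then gives $\Psi(v,\Sigma+D)\le\Psi(v,\Sigma)$.

Now take $D$ to be a matrix from a countable dense set times the indicator of a set of finite measure. It follows that at almost every frequency, $\psi(v,\Sigma+D)\le\psi(v,\Sigma)$ for all $D\succeq0$. Fix such a frequency with $v\neq0$, and put $\delta=|v|^2/M$ and $Y=\Sigma+\delta I$. The derivative of $\ln Y$ in the direction $D$ is $\int_0^\infty(Y+s)^{-1}D(Y+s)^{-1}ds$. Taking $D=dd^*$ gives
\begin{equation}
\alpha\int_0^\infty|d^*(Y+s)^{-1}v|^2ds\le|d|^2\qquad\text{for all }d\in\C^q.\label{kkt}
\end{equation}

\textbf{Domination.} We claim that $P=v^*Y^{-1}v\le1$. Let the eigenvalues of $Y$ be $\delta e^{u_l}$, with $u_l\ge0$. In an eigenbasis put $p_l=|v_l|^2/(\delta e^{u_l})$, so that $\sum_lp_l=P$ and $\sum_lp_le^{u_l}=M$. Define
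\[
G(u)=\sum_l\frac{p_l}{2\cosh((u-u_l)/2)},\qquad\text{so that}\qquad \int_\R G\,du=\pi P .
\]
With $d=Y^{-1/2}v$ and $s=\delta e^u$, inequality \eqref{kkt} reads $\alpha\int_\R G^2du\le P$. Next, $1/(2\cosh(u/2))\le e^{\pm u/2}$, and so
\[
\int_{-\infty}^{-a}G\,du\le2e^{-a/2}P,\qquad
\int_{\ln M+a}^\infty G\,du\le2e^{-a/2}\sum_lp_l\sqrt{e^{u_l}/M}\le2e^{-a/2}\sqrt P .
\]
Suppose $P>1$. The Cauchy--Schwarz inequality on $[-a,\ln M+a]$ then gives
\[
(\pi-4e^{-a/2})P\le\sqrt{(\ln M+2a)P/\alpha}=(\pi-4e^{-a/2})\sqrt P,
\]
which is a contradiction.

Thus $vv^*\preceq\Sigma+|v|^2I/M$. Evaluating this at $v$ gives $|v|^2/M\le\tr\Sigma/(M-1)$. Hence the matrices
\[
S_i=\Sigma_i+\frac{\tr\Sigma_i}{M-1}I
\]
increase with $i$, dominate $v_iv_i^*$, and satisfy $\tr_kS_i\le(1+1/\ln k)\tr\Sigma_i$.

\textbf{Size.} Let $\nu\in\mcl W_i$. If $\nu=0$, then \eqref{pos} gives $\Sigma_i=0$. Otherwise put $x=\norm\nu^{-2}\int\tr\Sigma_i$. Combine \eqref{pos} and \eqref{psib} with Jensen's inequality for the probability density $|\nu|^2/\norm\nu^2$. This gives
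\[
x\le\alpha\big(6+\ln(1+Mx)\big).
\]
So $x\le x_*$, the positive solution of the corresponding equation, and we may take $c_k^2=(1+1/\ln k)x_*$.

As $k\to\infty$, both $\ln M$ and $\pi^2\alpha$ equal $\ln k+O(\ln\ln k)$. For large $k$ we have $1\le x_*\le(\ln k)^3$. Substituting this into the equation gives $x_*=\pi^{-2}(\ln k+O(\ln\ln k))^2$. Therefore $c_k=\frac1\pi\ln k+O(\ln\ln k)$. \qed

\end{document}
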